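# Local Search Stability on Random Trees with Uncertainty. How Slow May Greedy Search Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A searcher that always takes the cheapest incident edge is a simple random walk if all prior weights are equal and the noise is redrawn at every step. It then finds a target in a uniform random tree on $n$ vertices in about $n^{3/2}$ steps. We show that this behavior is exceptional. We study all searchers with a bounded sensing range, exponentially fading memory and a lower bound on the probability of each move. Neither the Markov property nor reversibility is assumed. On a uniform random tree, the logarithm of the pair-averaged mean first passage time, divided by $n^{1/4}$, converges in law to $\sigma\mathcal W$, where $\mathcal W$ is the width of the Brownian snake. The constant $\sigma$ vanishes exactly when the searcher takes polynomial time on all trees of bounded degree. For greedy search we assume finitely many noise values and finitely many prior weights, with spread smaller than the noise amplitude. Then $\sigma>0$ as soon as the noise persists between steps with positive probability, or the i.i.d. priors take two values. Whenever $\sigma>0$, a typical search in the giant component of an Erdős–Rényi graph with fixed mean degree $c$ slightly above one takes at least $n^{a/\sqrt{c-1}}$ steps, with $a>0$ independent of $c$.

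## I. Introduction

Picture a small robot sent into a branching system of pipes. It carries no map, and at each junction it enters the pipe that currently looks easiest. Obstructions come and go, with the same statistics in every pipe and the same effect in both directions. One expects the robot to diffuse, and its search time to be a modest power of the size of the system.

Ananev and Khlyupin [1] compared such a greedy searcher with one that follows a route planned from prior information. They asked how the outcome depends on the network and on the uncertainty, and which search rules are stable. Their analysis uses first passage times on regular trees and two assumptions: the prior weights are equal, and the noise is redrawn at each step. Together these make greedy search a simple random walk. But real obstructions last, and real branching networks are irregular. The vascular network in [1], for example, has mean degree close to two, and almost half of its vertices are leaves.

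Walks on changing graphs have been studied from several directions. An adversary can force exponential hitting times [2], whereas reversible walks with a fixed stationary law behave much as on static graphs [3]. For randomly evolving edges, Lamprou, Martin and Spirakis [4] bound the cover time of the walk along available edges when the edges have no memory. Cai, Sauerwald and Zanetti [5] study mixing on edge-Markovian random graphs.

A second line of work begins with Sinai's walk in a random potential [6]. Bolthausen and Goldsheid [7] showed that recurrent walks in a random environment on a strip behave like Sinai's walk unless an algebraic degeneracy holds. This is the closest precedent for our dichotomy. A similar slowdown is known in physics for active particles in one-dimensional disorder [8]. On critical trees, Andriopoulos [9] obtained diffusions in a Brownian snake potential from reversible walks with a weak, explicitly given potential. Convergence of discrete snakes is treated in [10].

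Here no potential is given, the searcher is in general not a Markov chain, and the shape of the tree may be the only disorder. We prove three results.

1. Every local searcher, in the sense of Section II B, has one of two behaviors. Either it takes polynomial time on all trees of bounded degree, or it needs $\exp(\Theta(n^{1/4}))$ steps on a uniform random tree, with a universal limit law (Theorem 1).
2. Under the noise assumptions of Section II A, greedy search is of the first type only when both assumptions of [1] hold (Theorem 2).
3. For searchers of the second type, the search exponent on supercritical Erdős–Rényi graphs diverges as the mean degree decreases to one (Theorem 3).

The main tool is the logarithm of the ratio of the two escape probabilities between a pair of vertices. It is additive up to a local error, and so plays the role of a potential. Such nearly additive functions are known as quasimorphisms, and central limit theorems for them on groups appear in [11]. Our passage to the limit uses a random symmetrization of the tree, similar in spirit to [12]. Persistent noise acts through a ratchet effect, a familiar mechanism in physics [13].

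## II. Search Models under Persistent Uncertainty

A network is a finite connected simple graph with $n\ge2$ vertices and maximum degree $\Delta$. Each edge has a prior weight $w_e^p$ in a fixed finite set $\mathcal A\subset(0,\infty)$. In random networks the priors are i.i.d., with a fixed law that charges every element of $\mathcal A$.

Let $\tau_{st}$ be the time a searcher started at $s$ takes to reach $t$. Its expectation on a given network is the mean first passage time (MFPT) $m_{st}$, and $\bar m$ is the average of $m_{st}$ over pairs $s\ne t$.

Constants $C$ may depend on the searcher and on the law of the priors. The notation $e^{\pm\kappa}$ stands for a factor in $[e^{-\kappa},e^{\kappa}]$, and $\mathrm{PGW}(\lambda)$ is the Galton–Watson tree with Poisson$(\lambda)$ offspring.

### A. D-searcher and G-searcher

The weight of edge $e$ at time $i$ is
$$w_e(i)=w_e^p+\xi_e(i).$$
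The noise is independent between edges and stationary with marginal law $\nu$. At each step an edge keeps its noise value with probability $\rho\in[0,1)$, and otherwise redraws it from $\nu$. We assume:

**(N)** The law $\nu$ has finite support, with minimum $0$ and maximum $u>0$, and $\max\mathcal A-\min\mathcal A<u$.

Put $q=\nu(0)$ and $p=1-q$. The model analyzed in [1] has $\rho=0$, $\mathcal A=\{1\}$ and $\nu$ supported on $\{0,u\}$.

The D-searcher follows a shortest path for the prior weights. The G-searcher moves along an incident edge of minimum current weight, breaking ties uniformly. Let $z$ be the ratio of their expected route weights, G over D, each averaged over pairs. Every step costs between $\min\mathcal A$ and $\max\mathcal A+u$, and the planned route has fewer than $n$ edges. Hence
$$\ln z=\ln\bar m+O(\ln n).\tag{1}$$

### B. Local searchers

A general searcher assigns to each network and starting vertex a random nearest-neighbor trajectory, which does not depend on the target. For a finite path $\gamma$, let $P(\gamma)$ be the probability that the searcher started at the first vertex of $\gamma$ begins by following $\gamma$. Let $\Delta_j(x)$ be the largest degree within distance $j$ of $x$.

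**Definition.** A searcher is *local* if there are an integer $R\ge1$ and constants $A\ge1$, $\theta\in(0,1)$ such that, with
$$\kappa(x)=A\sum_{j\ge0}\theta^j\Delta_j(x),$$
the following hold.

- **(L1)** $P(\gamma)$ depends only on the isomorphism type of $\gamma$ together with the weighted subgraph induced by the vertices within distance $R$ of it.
- **(L2)** Every one-step path from $x$ has $P\ge e^{-\kappa(x)}$.
- **(L3)** If $\gamma$ ends at $x$ and $\gamma'$ starts at $x$, then $P(\gamma\gamma')=e^{\pm\kappa(x)}P(\gamma)P(\gamma')$.

Note that $\kappa\le C\Delta$, and that $\kappa(y)\le\kappa(x)/\theta$ for neighbors $x,y$. Given any past, each move from $x$ has probability at least $e^{-2\kappa(x)}$, so all MFPTs are finite. The class contains every isomorphism-invariant rule that sees a bounded neighborhood, remembers boundedly many steps, and gives each move from $x$ probability at least $e^{-C\deg x}$.

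**Lemma 1.** *Under (N), the G-searcher is local.*

*Proof.* Let $\nu_*$ be the smallest mass of an atom of $\nu$. Take $R=1$, $\theta=\max(\rho,1/2)$ and $A=\max(1/\nu_*,1/(1-\rho))$. Condition (L1) is clear. An edge at $x$ is chosen if its noise is $0$ and all other edges at $x$ have noise $u$. This has probability at least $\nu_*^{\deg x}$, which gives (L2).

Let $\gamma=(x_0,\dots,x_k)$. Whether the searcher follows $\gamma$ is decided by the tie-breaks and by the values $\xi_e(i)$ with $i<k$ and $e\ni x_i$. Given these, the values $\xi_e(k)$ are independent. An edge never observed has law $\nu$. An edge last observed $j\ge1$ steps earlier has density between $1-\rho^j$ and $1+\rho^j/\nu_*$ with respect to $\nu$, and there are at most $\Delta_j(x_k)$ such edges. So the noise at time $k$ has density $e^{\pm\kappa(x_k)}$ with respect to its stationary law. The Markov property of the noise gives (L3). ∎

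### C. Mean first passage time for a local searcher

Fix a local searcher. For a nonempty vertex set $Z\not\ni x$, let $\mathcal E(x,Z)$ be the probability that the searcher started at $x$ reaches $Z$ before returning to $x$. Let $\Gamma_Z(x)$ be the sum of $P$ over the closed paths at $x$ that avoid $Z$, including the trivial one. This is the expected number of visits to $x$ before $Z$ is reached. Splitting the trajectory at the last such visit gives
$$\Gamma_Z(x)\,\mathcal E(x,Z)=e^{\pm\kappa(x)}.\tag{2}$$

**Lemma 2.** *On any network, for $s\ne t$ and every integer $N\ge1$,*
$$\frac{e^{-\kappa(s)}}{\mathcal E(s,t)}\le m_{st}\le\sum_{x\ne t}\frac{e^{2\kappa(x)}}{\mathcal E(x,t)},\qquad \mathbb P(\tau_{st}\le N)\le Ne^{\kappa(s)}\mathcal E(s,t).$$

*Proof.* We have $m_{st}\ge\Gamma_t(s)$. By (L3) at the first visit to $x$, the expected number of visits to $x$ before $t$ is at most $e^{\kappa(x)}\Gamma_t(x)$. Now use (2). For the last bound, sum over the $N$ possible times of the last visit to $s$ before $\tau_{st}$. ∎

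On a tree, write $[x,v]$ for the path from $x$ to $v$ and $d(x,v)$ for its length. Define
$$\Lambda(x,y)=\ln\frac{\mathcal E(y,x)}{\mathcal E(x,y)},\qquad\Lambda(x,x)=0,\qquad M(x,v)=\max_{y\in[x,v]}\Lambda(x,y).$$
Fix a root $o$, and put $V(x)=\Lambda(o,x)$ and $\operatorname{osc}V=\max V-\min V$.

**Lemma 3.** *On any tree, for $x\ne v$ and $y\in[x,v]$,*
$$|\Lambda(x,v)-\Lambda(x,y)-\Lambda(y,v)|\le4\kappa(y),\tag{3}$$
$$M(x,v)\le-\ln\mathcal E(x,v)\le M(x,v)+C\Delta\ln\big(2d(x,v)\big),\tag{4}$$
$$\ln\bar m=\operatorname{osc}V+O(\Delta\ln n).\tag{5}$$

*Proof.* We may assume that $y$ lies strictly between $x$ and $v$. Split an escape path from $x$ to $v$ at its first and last visits to $y$. The pieces are an escape path from $x$ to $y$, a closed path at $y$ avoiding $\{x,v\}$, and an escape path from $y$ to $v$. Since $y$ separates $x$ from $v$, every such triple occurs exactly once. With $\Gamma=\Gamma_{\{x,v\}}(y)$, this gives
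$$\mathcal E(x,v)=e^{\pm2\kappa(y)}\mathcal E(x,y)\,\Gamma\,\mathcal E(y,v),\qquad \mathcal E(v,x)=e^{\pm2\kappa(y)}\mathcal E(v,y)\,\Gamma\,\mathcal E(y,x).$$
The same $\Gamma$ occurs in both directions, so division proves (3).

Since $\mathcal E(y,\{x,v\})=\mathcal E(y,x)+\mathcal E(y,v)$, equation (2) also gives
$$\frac1{\mathcal E(x,v)}\le e^{3\kappa(y)}\left(\frac1{\mathcal E(x,y)}+\frac{e^{\Lambda(x,y)}}{\mathcal E(y,v)}\right).$$
Here $M(x,y)\le M(x,v)$ and $\Lambda(x,y)+M(y,v)\le M(x,v)+4\kappa(y)$. Taking $y$ to be a midpoint, we see that the largest value of $-\ln\mathcal E-M$ grows by at most $C\Delta$ when the allowed distance doubles. For neighbors it is at most $C\Delta$ by (L2). This proves the upper bound in (4). The lower bound follows from $\mathcal E(x,v)\le\mathcal E(x,y)\le e^{-\Lambda(x,y)}$ for $y\in[x,v]$, $y\ne x$.

Lemma 2 and (4) give $\ln\max m_{st}=\max_{x,y}\Lambda(x,y)+O(\Delta\ln n)$, and $\bar m$ is within a factor $n^2$ of $\max m_{st}$. Finally, three applications of (3) at the median of $o,x,y$ give
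$$\Lambda(x,y)=V(y)-V(x)+O(\Delta).\tag{6}$$
This proves (5). ∎

### D. Critical behavior

A *chain* $g$ of length $\ell$ is a weighted tree with a distinguished directed path $v_1,\dots,v_\ell$, its spine. Write $|g|$ for its number of vertices. Let $\Lambda(g)=\Lambda(v_1,v_\ell)$, computed in $g$ itself, with $\Lambda(g)=0$ if $\ell=1$. Reversing the spine changes the sign of $\Lambda(g)$.

A *block* of $g$ is an interval of the spine together with the trees hanging from it. It is itself a chain. If a block $B$ has ends $x,y$, then
$$|\Lambda(x,y)-\Lambda(B)|\le C(\kappa(x)+\kappa(y)),\tag{7}$$
where $\Lambda(x,y)$ and $\kappa$ are computed in $g$.

To see this, note that $\kappa$ can only decrease on passing to $B$. By (L2) and (3), moving $x$ and $y$ inward by $R$ steps changes $\Lambda$ by at most $C(\kappa(x)+\kappa(y))$ in either tree. After this move the two values agree by (L1). If $d(x,y)\le2R$, both values are already $O(\kappa(x))$.

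So if $g$ is cut into consecutive blocks $B_i$ with ends $x_i,y_i$, then
$$\Big|\Lambda(g)-\sum_i\Lambda(B_i)\Big|\le C\sum_i\big(\kappa(x_i)+\kappa(y_i)\big).\tag{8}$$

Let $\mathbb Q_\ell$ be the law of the chain of length $\ell$ with independent $\mathrm{PGW}(1)$ hanging trees and i.i.d. priors. Disjoint blocks are independent, and $\Lambda$ is symmetric by reversal.

The ball of radius $j$ around a spine vertex $v$ has at most $(2j+1)(j+1)$ vertices on average. Bounding a maximum by a sum gives $\mathbb E\Delta_j(v)^r\le C_r(j+1)^2$. Hence
$$\|\kappa(v)\|_r\le C_r\qquad(r\ge1).\tag{9}$$

**Lemma 4.** *Under $\mathbb Q_\ell$ we have $\|\Lambda\|_r\le C_r\sqrt\ell$ for every $r\ge2$. With $s_\ell=\|\Lambda\|_2$, the following limit exists:*
$$\sigma=\lim_{k\to\infty}2^{-k/2}s_{2^k}.\tag{10}$$

*Proof.* Let $\ell=2^k$. For a dyadic block $B$ with halves $B',B''$, call $\Lambda(B)-\Lambda(B')-\Lambda(B'')$ its defect. Then $\Lambda(g)$ is the sum of all defects. The $2^j$ defects of generation $j$ are independent and symmetric, and they are bounded in $L^r$ by (8) and (9). By the Marcinkiewicz–Zygmund inequality, their sum has norm at most $C_r2^{j/2}$. Summing over $j<k$ gives the bound. For general $\ell$, cut the chain according to the binary expansion of $\ell$ and use (8).

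Cutting a chain in half gives $|s_{2\ell}-\sqrt2\,s_\ell|\le C$, so the sequence in (10) is Cauchy. ∎

The constant $\sigma$ separates two regimes. When $\sigma>0$, call a chain of length $b$ *steep* if
$$\Lambda(g)\le-\tfrac12\sigma\sqrt b,\qquad|g|\le Kb^2,\qquad\Delta(g)\le\ln b.$$
The constant $K$ is fixed in the next lemma.

**Lemma 5.**

*(a) If $\sigma=0$, then $m_{st}\le n^{C\Delta}$ on every tree.*

*(b) If $\sigma>0$, there are $K,c_1>0$ such that $\mathbb Q_b(\text{steep})\ge c_1$ for all large powers of two $b$. For such $b$, any chain made of $k$ steep blocks has $\Lambda\le-k\sigma\sqrt b/4$. In particular, $\bar m$ grows exponentially on some family of trees of bounded degree.*

*Proof.* (a) Fix a chain $h$ of length $j\ge2$, and put $\pi_h=\mathbb Q_j(h)>0$. In a $\mathbb Q_\ell$-chain choose $\lfloor\ell/j\rfloor$ disjoint blocks of length $j$. Let $F_i$ be the event that the $i$th block equals $h$.

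Given $F_i$, the pieces before and after that block still have symmetric $\Lambda$, and $\mathbb E[\kappa(v)\mid F_i]\le C\Delta(h)$ for every spine vertex $v$. So (8) gives
$$\big|\mathbb E[\Lambda\mid F_i]-\Lambda(h)\big|\le C\Delta(h).$$
The $F_i$ are independent and $\mathbb E\Lambda=0$. Bessel's inequality therefore gives $s_\ell^2\ge\sum_i\pi_h\,\mathbb E[\Lambda\mid F_i]^2$. Letting $\ell\to\infty$ along powers of two,
$$\sigma^2\ge\frac{\pi_h}{j}\big(|\Lambda(h)|-C\Delta(h)\big)_+^2.\tag{11}$$
Every tree with two marked vertices is a chain. So $\sigma=0$ forces $|\Lambda|\le C\Delta$ on every tree, and (5) applies.

(b) By Lemma 4, the Paley–Zygmund inequality and symmetry, $\mathbb Q_b(\Lambda\le-\sigma\sqrt b/2)\ge2c_1$ for some $c_1>0$ and all large $b$. The total progeny formula gives
$$\mathbb Q_b(|g|=j)=\frac bj\,\mathbb P(\mathrm{Poisson}(j)=j-b)\le bj^{-3/2}.$$
Thus $\mathbb Q_b(|g|>Kb^2)\le c_1/2$ for large $K$. The probability that $|g|\le Kb^2$ and $\Delta(g)>\ln b$ is at most $Kb^2\,\mathbb P(\mathrm{Poisson}(1)>\ln b-2)$, which tends to zero. This proves the first claim.

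For $k$ steep blocks the error in (8) is $O(k\ln b)$, which proves the second claim. For the third, repeat one steep block and use (5). ∎

## III. Results

### A. Uniform random trees

Let $\mathcal T_n$ be a uniform tree on $\{1,\dots,n\}$, and let $S_k$ be its subtree spanned by $1,\dots,k$.

We use the following result of Aldous [14]. Cut $[0,\infty)$ at the points of a Poisson process of intensity $t\,dt$, and attach each successive piece to a uniform point of the tree built so far. Let $\mathcal S_k$ be the tree formed by the first $k-1$ pieces. For fixed $k$, the shape of $S_k$ and its segment lengths divided by $\sqrt n$ converge in law to those of $\mathcal S_k$.

Run a standard Brownian motion along these trees, continuing independently along each branch. Let $\mathcal W_k$ be its maximum minus its minimum on $\mathcal S_k$. The increasing limit $\mathcal W=\lim_k\mathcal W_k$ is the width of the Brownian snake. Up to normalization it is the length of the support of the integrated super-Brownian excursion [15], and it is almost surely positive and finite.

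**Theorem 1.** *For every local searcher, with $\sigma$ given by (10),*
$$\frac{\ln\bar m(\mathcal T_n)}{n^{1/4}}\ \xrightarrow{\ \mathrm{law}\ }\ \sigma\mathcal W.\tag{12}$$
*The constant $\sigma$ is zero if and only if, for each degree bound, the MFPT is polynomially bounded on all trees that obey that bound.*

*If $\sigma>0$ and $s\ne t$ are uniform, then $n^{-1/4}\ln\tau_{st}$ is bounded away from $0$ and $\infty$ in probability.*

The criterion for $\sigma=0$ is Lemma 5. The other two assertions are proved in Supplement I.

### B. Instability of the G-searcher

**Theorem 2.** *Assume (N). The G-searcher has $\sigma=0$ if and only if $\rho=0$ and $\mathcal A$ is a single point. In that case $\bar m(\mathcal T_n)$ is of order $n^{3/2}$. In every other case $n^{-1/4}\ln z$ converges in law to the strictly positive variable $\sigma\mathcal W$.*

For $\rho=0$ this follows from a general criterion. Suppose that, at a vertex whose incident priors form the multiset $U$, a searcher takes each edge of prior $a$ with probability $\pi(a|U)\ge e^{-A|U|}$, regardless of its past. Such a searcher is local.

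**Lemma 6.** *Such a searcher has $\sigma=0$ if and only if it obeys Luce's choice rule [16]: there are numbers $\phi_a>0$ with $\pi(a|U)=\phi_a/\sum_{a'\in U}\phi_{a'}$.*

*Proof.* On a tree the searcher is a reversible Markov chain. Its commute time is twice the total conductance times the effective resistance [17]. Under Luce's rule the conductances are the numbers $\phi_a$, so commute times are $O(n^2)$.

Conversely, take priors $a_0,\dots,a_j=a_0$ and multisets $U_i\supseteq\{a_{i-1},a_i\}$. Repeat them periodically along a spine, putting the other elements of $U_i$ on pendant edges. Over one period the spine conductance is multiplied by
$$\prod_{i=1}^j\frac{\pi(a_i|U_i)}{\pi(a_{i-1}|U_i)}.$$
The commute time between the ends is at least the ratio of any two spine conductances. So if $\sigma=0$, every such product equals one by Lemma 5(a). The case $j=2$ shows that $\pi(a|U)/\pi(a'|U)$ does not depend on $U$. The case $j=3$ shows that it has the form $\phi_a/\phi_{a'}$. ∎

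*Proof of Theorem 2.* If $\rho=0$ and the priors are equal, the searcher is a simple random walk. Then $m_{st}+m_{ts}=2(n-1)d(s,t)$, and the mean distance in $\mathcal T_n$ is of order $\sqrt n$.

If $\rho=0$ and $a<a'$ are two priors, let $U$ contain $k$ copies of $a$ and one of $a'$. The heavier edge can be chosen only if all lighter edges have nonzero noise. Hence
$$\frac{\pi(a|U)}{\pi(a'|U)}\ge\frac{1-p^k}{kp^k}\longrightarrow\infty.$$
Luce's rule fails, so $\sigma>0$.

If $\rho>0$, Supplement II constructs trees of bounded degree with equal priors on which the MFPT is not polynomially bounded. So $\sigma>0$ by Lemma 5(a).

The statement about $z$ follows from (1) and (12). ∎

### C. Erdős–Rényi graphs

The giant component of $G(n,c/n)$, with $c>1$ fixed, has $O(n)$ edges and diameter $O(\ln n)$. So a simple random walk has MFPT $O(n\ln n)$ there.

**Theorem 3.** *For every local searcher with $\sigma>0$ there are $a>0$ and $c_0>1$ with the following property. Fix $c\in(1,c_0)$, and let $s,t$ be independent uniform vertices of the giant component of $G(n,c/n)$. Then*
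$$\mathbb P\big(\tau_{st}\ge n^{a/\sqrt{c-1}}\big)\longrightarrow1.$$

*Proof.* Let $\lambda<1$ solve $\lambda e^{-\lambda}=ce^{-c}$. Put $\varepsilon=1-\lambda$, so that $\varepsilon\sim c-1$ as $c\downarrow1$.

Ding, Lubetzky and Peres [18, Theorem 1] describe a model made of a random multigraph, the core, with an independent $\mathrm{PGW}(\lambda)$ tree attached to each vertex. Any set of graphs with vanishing probability in this model has vanishing probability for the giant component. We do not need the law of the core.

Call a graph admissible if it is simple and connected, has between $n^{0.99}$ and $n$ vertices, and has $\Delta\le2\ln n/\ln\ln n$. The giant component is admissible with high probability, and $e^\kappa=n^{o(1)}$ on admissible graphs. By Markov's inequality, it suffices to show in the model that the probability of an admissible graph together with a fast search tends to zero. We may also assume that every attached tree has at most $\ln^2n$ vertices, since subcritical tree sizes have exponential tails.

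*Traps are frequent.* Take a power of two $b\in[1/\varepsilon,2/\varepsilon)$ and put $k=\lfloor c_2\ln n\rfloor$. Call an attached tree a *trap* if the chain from its root to some vertex, called a bottom, consists of $k$ steep blocks.

In a $\mathrm{PGW}(\lambda)$ tree, the expected number of vertices whose chain from the root equals a given chain $g$ of length $\ell$ is
$$\lambda^{|g|-1}e^{\varepsilon|g|}\,\mathbb Q_\ell(g)\ge e^{-2\varepsilon^2|g|}\,\mathbb Q_\ell(g).$$
A trap has at most $kKb^2\le4kK/\varepsilon^2$ vertices. So the probability of a trap is at least $(c_1e^{-8K})^k/(kKb^2)$. For a small $c_2$ that does not depend on $c$, this exceeds $n^{-1/2}$ when $n$ is large.

*Traps are easy to enter and hard to leave.* In each trap fix a bottom $x$, and let $v$ be the spine vertex at depth $R$. By (L1), the escape probabilities between $v$ and $x$ can be computed in the isolated trap, whose degrees are bounded in terms of $b$. Lemma 5(b) and (3) give
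$$M(v,x)\le C_b,\qquad\Lambda(x,v)\ge k\sigma\sqrt b/4-C_b.$$
Hence, by (4),
$$\mathcal E(v,x)\ge n^{-o(1)},\qquad\mathcal E(x,v)\le n^{-c_2\sigma\sqrt b/4+o(1)}.\tag{13}$$

*The searcher is trapped early.* Condition on the core, on the tree containing the source, and on the source. Expose each other attached tree when the searcher first comes within distance $R$ of its root, breaking ties in a fixed order. By (L1), the trees are i.i.d. in order of exposure. So the first $n^{0.9}$ include at least $n^{0.3}$ traps, except with probability $o(n^{-2})$. The expected number of possible sources is $O(n)$, so this also holds with high probability for a uniform source.

Whenever a trap is exposed and no attempt is running, start an attempt. It succeeds if the searcher walks to $v$ along a fixed shortest path, of at most $2R$ steps, and then reaches $x$ before returning to $v$. It ends at success or at the first deviation. Given the network and the past, each attempt succeeds with probability at least $n^{-o(1)}$, by (L2), (L3) and (13).

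Only $n^{o(1)}$ trees are exposed during one attempt. So at least $n^{0.2}$ attempts are completed before $n^{0.9}$ trees have been exposed, and with high probability one of the first $n^{0.2}$ succeeds.

Put $N=\lceil n^{c_2\sigma\sqrt b/5}\rceil$. By (L3), Lemma 2 and (13), after the first success the searcher stays in that trap for $N$ steps with high probability. In its first $N$ steps it therefore visits $O(n^{0.9}\ln^2n)$ vertices. Given the network, the target is uniform and independent of the trajectory, so it is missed with high probability. Since $\sqrt b\ge\varepsilon^{-1/2}$, the theorem follows. ∎

## IV. Discussion

### A. From worst-case to typical networks

A search rule that fails on a carefully designed tree might be expected to work on ordinary ones. Inequality (11) rules this out for local searchers on uniform trees. A single finite chain with a sufficiently unbalanced pair of escape probabilities occurs with positive frequency along long paths, in both orientations. Its contributions add up to a random potential of size $n^{1/4}$.

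There is also no intermediate regime. If $\sigma=0$, Lemma 5 gives $\ln\bar m(\mathcal T_n)=O(\ln^2n)$ with high probability. So no local searcher has a search time such as $\exp(n^{0.1})$ or $\exp(n^{0.4})$ on $\mathcal T_n$.

### B. Limits of applicability

The results are asymptotic at fixed noise parameters. We have not computed $\sigma$, and for weak persistence the slowdown may appear only in very large networks. Theorem 2 does not cover continuous noise laws. Indeed, if $\rho=0$ and $-\xi$ has a Gumbel law, the greedy rule is the logit rule, and $\sigma=0$ by Lemma 6 even for unequal priors. Theorem 3 is a lower bound, and we have not proved a matching upper bound.

## V. Conclusion

For searchers with bounded range, fading memory and moves of positive probability as in (L1)–(L3), one constant determines the logarithm of the search time on a uniform random tree at scale $n^{1/4}$. Within the noise family (N), the model of [1], with equal priors and fresh noise, is the only case in which this constant vanishes for greedy search. Any persistence of the noise, or any variation in the priors, replaces $n^{3/2}$ by $\exp(\Theta(n^{1/4}))$, and the route planned from prior information wins by a factor of that size.

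# Supplemental Materials

## I. The Limit Law on Uniform Trees

Root $\mathcal T_n$ at vertex $1$. We prove that $n^{-1/4}\operatorname{osc}V$ converges in law to $\sigma\mathcal W$. By (5) and the degree bound below, this gives (12).

### Step 1. Distances

Given $S_k$ with $r$ vertices, the remaining edges form a uniform forest rooted at those vertices. There are $rn^{n-r-1}$ such forests. Counting the possible paths from a vertex $j\notin S_k$ to $S_k$ gives
$$\mathbb P\big(d(j,S_k)>\ell\mid S_k\big)=\prod_{i=1}^{\ell}\Big(1-\frac{r+i}n\Big)_+\le\exp\Big(-\frac{\ell r}n-\frac{\ell^2}{2n}\Big).\tag{S1}$$

Next we bound $|S_k|$ from below for $k\ge2$. There are at most $n^{r-k}/(r-k)!$ possible vertex sets of size $r$. All leaves of $S_k$ lie in $\{1,\dots,k\}$, so each other label appears in its Prüfer code. This leaves at most $r^{k-2}(r-2)!/(k-2)!$ trees on each vertex set. Each is contained in $\mathcal T_n$ with probability $r/n^{r-1}$. Hence
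$$\mathbb P(|S_k|=r)\le\binom{r-2}{k-2}\Big(\frac rn\Big)^{k-1}.$$
Summing up to $r_0=\sqrt{(k-1)n}/3$ gives
$$\mathbb P(|S_k|\le r_0)\le\Big(\frac{er_0^2}{(k-1)n}\Big)^{k-1}\le3^{1-k}.$$
With $\ell_k=\lceil\sqrt n\,k^{-1/4}\rceil$, we conclude from (S1) that
$$\mathbb P\big(d(j,S_k)>\ell_k\big)\le3^{1-k}+e^{-k^{1/4}/5}.\tag{S2}$$

### Step 2. Good trees

Let $b$ be the power of two in $[n^{1/3},2n^{1/3})$. Any path makes the tree a chain, so blocks along a path are defined. Call the tree *good* if:

- **(G1)** $\Delta\le\ln n$, and the diameter is at most $\sqrt n\ln n$;
- **(G2)** $|\Lambda(x,y)|\le n^{1/5}$ whenever $d(x,y)\le2b$;
- **(G3)** along any path, any $j$ consecutive blocks of length $b$ satisfy $\big|\sum_i\Lambda(B_i)^2-js_b^2\big|\le n^{0.45}$.

We claim that $\mathcal T_n$ is good with probability $1-O(n^{-3})$. Condition (G1) follows from (S1) with $k=1$, and from the law $1+\mathrm{Bin}(n-2,1/n)$ of a degree.

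For the other two conditions, first ignore the priors. Let $g$ have length $\ell\ge2$ and $n$ vertices, and let $\operatorname{aut}(g)$ count its automorphisms fixing the spine. Then $\mathbb Q_\ell(g)=e^{-n}/\operatorname{aut}(g)$. Exactly $(n-2)!/\operatorname{aut}(g)$ labeled trees have $g$ as the chain between two specified vertices. So this chain has probability
$$\frac{(n-2)!\,e^n}{n^{n-2}}\,\mathbb Q_\ell(g)=O(\sqrt n)\,\mathbb Q_\ell(g).$$
The same identity holds with priors, which are i.i.d. under both laws. By a union bound over pairs, lengths and positions, it suffices to show that each inequality fails under $\mathbb Q$ with probability smaller than every power of $n$.

For (G2), Lemma 4 bounds every $L^r$ norm by $C_rn^{1/6}$. For (G3), the summands are independent, and by (G1) only $j=O(n^{1/6}\ln n)$ matters. The centered sum then has $L^r$ norm at most $C_rb\sqrt j\le n^{5/12+o(1)}$. Markov's inequality with large $r$ proves the claim.

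### Step 3. Reversing blocks

Fill the interior of a path $[x,y]$, starting next to $x$, with as many consecutive blocks $B_1,B_2,\dots$ of length $b$ as fit. On a good tree there are $O(n^{1/6}\ln n)$ of them. So (3), (7) and (G2) give, for all $v\in[x,y]$,
$$\Lambda(x,v)=\sum_{i:\ \text{spine of }B_i\subseteq[x,v]}\Lambda(B_i)+O(n^{1/5}).\tag{S3}$$

To reverse a block, detach it and reattach it with its ends exchanged. The priors of the two connecting edges keep their positions along the path. This is a probability-preserving involution on labeled weighted trees. It preserves the path length and the partition into blocks. It changes the sign of $\Lambda(B_i)$ for that block and leaves the other block values unchanged.

Hence reversing each block independently with probability $1/2$ preserves the law of $\mathcal T_n$. The tree is good both before and after, with probability $1-O(n^{-3})$. Given the original tree, the sums in (S3) for the new tree have independent fair signs.

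### Step 4. A fixed number of branches

Fix $k$. Cut $S_k$ at its branch points and at the vertices $1,\dots,k$. Apply Step 3 to each of the resulting segments, oriented away from the root. The reversals preserve the shape of $S_k$ and its segment lengths, so they again preserve the law of the tree.

In the new tree, $V(v)$ for $v\in S_k$ equals the sum of the signed block values along $[1,v]$, up to $O(kn^{1/5})$. Each term is $O(n^{1/5})=o(n^{1/4})$. By (G3) and (10), the conditional variance accumulated along $t\sqrt n$ edges is $(\sigma^2t+o(1))\sqrt n$, uniformly for bounded $t$.

Apply the Lindeberg form of Donsker's theorem on each segment. Together with the convergence of $S_k$ to $\mathcal S_k$, it shows that $n^{-1/4}V$ on $S_k$ converges to $\sigma$ times Brownian motion on $\mathcal S_k$. In particular,
$$n^{-1/4}\operatorname{osc}_{S_k}V\ \xrightarrow{\ \mathrm{law}\ }\ \sigma\mathcal W_k.\tag{S4}$$

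### Step 5. The remaining branches

For $2\le k<n$, put $h_k=n^{1/4}k^{-1/50}$. This is at least $n^{0.23}$, so it dominates the error in (S3).

For $j>k$, apply Step 3 to the path $[j,1]$. By (G3), the blocks within distance $\ell_k$ of $j$ satisfy $\sum\Lambda(B_i)^2\le C\ell_k+n^{0.45}$. Hoeffding's maximal inequality then gives, for some $c_3>0$,
$$\mathbb P\Big(\max_{v\in[j,1],\ d(j,v)\le\ell_k}|\Lambda(j,v)|>2h_k\Big)\le2e^{-c_3k^{1/100}}+O(n^{-3}).\tag{S5}$$
Here we used $h_k^2/\ell_k\ge k^{0.21}/2$ and $h_k^2/n^{0.45}\ge k^{0.01}$.

Set $S_k=\mathcal T_n$ for $k\ge n$. Every vertex of $S_{2k}\setminus S_k$ lies on the path from some $j\in(k,2k]$ to $S_k$, and that path is an initial part of $[j,1]$. By (6), (S2) and (S5),
$$\operatorname{osc}_{S_{2k}}V\le\operatorname{osc}_{S_k}V+Ch_k,$$
except with probability at most
$$k\big(3^{1-k}+e^{-k^{1/4}/5}+2e^{-c_3k^{1/100}}+O(n^{-3})\big).$$

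Summing over $k=k_0,2k_0,4k_0,\dots$ below $n$ gives
$$0\le\operatorname{osc}V-\operatorname{osc}_{S_{k_0}}V\le Cn^{1/4}k_0^{-1/50},$$
with a probability that tends to one as $n\to\infty$ and then $k_0\to\infty$. Together with (S4) and $\mathcal W_k\uparrow\mathcal W$, this proves (12).

### Step 6. A typical pair

By symmetry take $(s,t)=(1,2)$, and suppose $\sigma>0$. By Step 4, $n^{-1/4}M(1,2)$ converges in law to $\sigma$ times the maximum of a Brownian motion over an interval of positive length. This limit is almost surely positive. Lemma 2 and (4) give
$$\mathbb P(\tau_{12}\le N\mid\mathcal T_n)\le Ne^{C\Delta-M(1,2)},$$
which proves the lower bound on $\ln\tau_{12}$. The upper bound follows from $m_{12}\le n^2\bar m$, Markov's inequality and (12). This completes the proof of Theorem 1. ∎

## II. Persistent Noise Gives $\sigma>0$

Let $0<\rho<1$. All edges in this supplement have the same prior.

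A *hub* is a vertex with $L$ pendant leaves. Its other edges are called *doors*. Join consecutive hubs $H_0,\dots,H_k$ by *cells*. A cell consists of a path $H_i,x,y,H_{i+1}$, together with edges from $y$ to $d-2$ further hubs, called side hubs. Thus $x$ has degree $2$ and $y$ has degree $d$. Write $f=H_ix$ and $e=xy$. We choose $d$ large first, and then $L$ large.

Call an entry into a cell *ideal* if, at the moment the door is crossed, the door has noise $0$ and the other edges of the cell are independent with law $\nu$.

### Step 1. Hubs erase memory

We claim that, as $L\to\infty$, a searcher at a hub leaves through a uniform door and makes an ideal entry, up to $o(1)$ in total variation. The error is uniform in the past.

Until it leaves, the searcher is at the hub at every second step. At each of these times, consider the edge that the greedy rule would select at the hub, whether or not the searcher is still there. Given all earlier noise, the leaf edges are independent, and each has noise $0$ with probability at least $(1-\rho)q$. So a door is selected with conditional probability $O(1/L)$.

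Group these times into windows of $w=\lceil\sqrt L\rceil$, and condition on the past before a window. The first $\lceil\ln^2L\rceil$ times contain a door selection with probability $o(w/L)$. Two door selections in the window have probability $O(w^2/L^2)=o(w/L)$.

At each later time in the window, the noise on the leaf edges and on the adjacent cells is within $o(1/L)$ of stationary in total variation. Let $\eta$ be a noise configuration on those cells, with product probability $\nu(\eta)$. Under the stationary law, the probability of seeing $\eta$ and selecting a given door $g$ is
$$\frac{\nu(\eta)\mathbf 1\{\eta_g=0\}+o(1)}{qL}.$$
So the searcher leaves during this window, through $g$ and with noise $\eta$, with probability $(\nu(\eta)\mathbf 1\{\eta_g=0\}+o(1))\,w/(qL)$. Normalizing and summing over windows proves the claim.

### Step 2. A cell is asymmetric

After an ideal entry at $x$, let $\alpha_+$ be the probability that the next hub visited is adjacent to $y$. After an ideal entry at $y$, let $\alpha_-/(d-1)$ be the probability that the next hub is the one adjacent to $x$. We show that
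$$\lim_{d\to\infty}2qd\,(\alpha_+-\alpha_-)\ \ge\ p\rho(1-\rho)\big[p(1-p\rho)+q^2\rho\big]>0.\tag{S6}$$

Let $\mu=\rho\delta_0+(1-\rho)\nu$, and put $r=\mu(0)=q+p\rho$. Given that an edge has noise $0$, its values one step earlier and one step later are independent with law $\mu$. For $\zeta\sim\mu$, define
$$\psi(\eta)=\mathbb P(\zeta<\eta)-\mathbb P(\zeta>\eta).$$
Then $\psi(0)=r-1$, and $\mathbb E_\mu\psi=0$ by symmetry. Consequently $\mathbb E_\nu\psi=p\rho$.

Suppose the searcher is at $x$ and the noise of $e$ has law $\mu$, independently of $f$. If $f$ has noise $\eta$ now, then $e$ is selected with probability $(1+\psi(\eta))/2$. If $f$ had noise $\eta$ two steps earlier, then $f$ is selected with probability $\chi(\eta)/2$, where
$$\chi=\beta-\rho^2\psi,\qquad\beta=1-(1-\rho^2)p\rho,\qquad\mathbb E_\nu\chi=1-p\rho.$$
An edge with law $\nu$ is preferred to an independent edge with law $\mu$ with probability $\alpha=(1-p\rho)/2$.

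At $y$, the number of doors with noise $0$ is $(q+o(1))d$, outside an event of probability smaller than every power of $1/d$. So $e$ is selected there with probability $(\mathbf 1\{\xi_e=0\}+o(1))/(qd)$. Given any past, this probability is $O(1/d)$. Hence we may neglect trajectories with two or more extra round trips along $e$.

*Entry at $x$.* At time $0$ the searcher moves to $y$ with probability $\alpha$. We subtract the probability that it does so, returns to $x$ at time $1$, and leaves through $f$ at time $2$. Conditioning on $\xi_e(1)=0$, which has probability $q$, gives
$$\alpha_+=\alpha-\frac{J+o(1)}{4d},\qquad J=\mathbb E_\mu[(1+\psi)\chi].$$

*Entry at $y$.* At time $0$ the entry door is selected with probability $(r+o(1))/(qd)$. The other $d-1$ edges share the remaining probability equally. Given that $e$ is selected, its noise is $0$ up to an exponentially small error. The searcher then leaves through $f$ at time $1$ with probability $\alpha$.

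It may instead move to $y$ at time $1$, return at time $2$, and leave through $f$ at time $3$. On the event $\xi_e(2)=0$, the unnormalized law of $\xi_e(1)$ is $(1-\rho)q\mu+\rho r\delta_0$. So this route has probability $(J'+o(1))/(4qd)$, where
$$J'=\mathbb E_\nu\Big[\big((1-\rho)q(1+\psi)+\rho r(2-\mathbf 1_{\{0\}})\big)\chi\Big].$$
Therefore
$$\alpha_-=\alpha-\frac{\alpha r}{qd}+\frac{J'}{4qd}+o(1/d).$$

*Comparison.* Since $J=\rho r\chi(0)+(1-\rho)\mathbb E_\nu[(1+\psi)\chi]$, we have
$$J'=qJ+2\rho r\big(1-p\rho-q\chi(0)\big).$$
The limit in (S6) is thus
$$\tfrac12(4\alpha r-qJ-J')=r(1-\rho)(1-p\rho)+q\rho r\chi(0)-qJ.$$

Here $\chi(0)=\beta+\rho^2(1-r)$ and $J=\beta-\rho^2\mathbb E_\mu\psi^2$. The function $\psi$ has $\mu$-mean zero and equals $r-1$ on a set of mass $r$. So Cauchy–Schwarz gives $\mathbb E_\mu\psi^2\ge r(1-r)$, and the limit is at least
$$r(1-\rho)(1-p\rho)-q\beta(1-\rho r)+q\rho^2(1+\rho)r(1-r).$$
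Substitute $1-r=p(1-\rho)$ and $1-\rho r=(1-\rho)(1+p\rho)$. The expression becomes $(1-\rho)$ times
$$(1-p\rho)\big[r-q(1+p\rho)\big]+pq\rho^2\big[(1+\rho)r-\rho(1+p\rho)\big].$$
The two brackets equal $p^2\rho$ and $q$. This proves (S6).

### Step 3. A chain of cells

Fix $d$ with $\alpha_+>\alpha_-$. First suppose that all doors are chosen uniformly and all entries are ideal. Put $a_\pm=\alpha_\pm/(d-1)$. Let $\omega$ be the probability that an entry at $y$ leads to a specified different hub adjacent to $y$.

From a side hub, the searcher reaches $H_{i+1}$ before $H_i$ with probability $\omega/(\omega+a_-)$. So, allowing for visits to side hubs, an entry from $H_i$ and an entry from $H_{i+1}$ cross the cell with respective probabilities
$$a_+\Big(1+\frac{(d-2)\omega}{\omega+a_-}\Big)\qquad\text{and}\qquad a_-\Big(1+\frac{(d-2)\omega}{\omega+a_-}\Big).$$
From $H_i$ with $0<i<k$, the searcher therefore reaches $H_{i+1}$ before $H_{i-1}$ with probability $a_+/(a_++a_-)>1/2$.

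The number of entries needed for this has a geometric tail that does not depend on $L$. By Step 1, we can fix $L$ so that the true probability is at least $1/2+\delta$ for some $\delta>0$, whatever the past. Comparison with a biased walk on $\{0,\dots,k\}$ shows that the MFPT from $H_k$ to $H_0$ grows exponentially in $k$.

These trees have bounded degree and $O(k)$ vertices. Lemma 5(a) gives $\sigma>0$, which completes the proof of Theorem 2. ∎
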